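\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage}
\newcommand{\dproof}{\noindent{Proof.}\quad}
\newcommand{\fproof}{\hfill$\square$\bigskip}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{problem}[definition]{Problem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\numberwithin{equation}{section}
\def\E{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\R{\mathbb{R}}
\def\F{\mathcal{F}}
\def\e{\varepsilon}
\DeclareMathOperator{\osc}{osc}

\begin{document}
\title{Singular control and optimal stopping with rough memory:\\ a phase transition for the monotone follower}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask what kind of process an optimal singular control is when its price has memory. The model is the discounted Brownian monotone follower, with a strongly convex running cost of bounded second derivative. Past actions enter the price through a convex decreasing kernel $G$, subject to a monotonicity condition, with $G''(r)\sim\mathrm{const}\cdot r^{\beta-2}$ at $0$ and $0<|\beta|<1$. Without memory the optimal control is a Brownian local time. With memory we obtain the following:
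\begin{itemize}
\item For $\beta<0$ the control is absolutely continuous. For $\beta>0$ it is continuous and purely singular.
\item For $0<\beta<\frac12$ it is not a Brownian local time: its support has Hausdorff dimension strictly between $\frac12$ and $1$.
\item For $\beta>0$ and an initial state not above the minimizer of the uncontrolled cost, its mean correlation dimension is exactly $\max(\frac12,1-\beta)$. If moreover the memory has finite length and $\beta\ne\frac12$, then almost surely its path is in $H^s_{loc}$ precisely for $s<\max(\frac34,1-\frac\beta2)$.
\end{itemize}
The absolute continuity for $\beta<0$ and the lower bound $1-\beta$ on the dimension also hold, without convexity, for memory mean-field equations with additive noise and Lipschitz drift and running cost.
\end{abstract}

\section{Introduction}

Let $(\Omega,\F,\PP)$ be the Wiener space of a 1-dimensional Brownian motion $B$, with its augmented filtration $(\F_t)_{t\ge0}$, and fix a discount rate $\rho>0$. We write $\Xi$ for the set of adapted, nondecreasing, right-continuous processes $\xi$ with $\xi(t)=0$ for $t<0$ and $\E\int_0^\infty e^{-\rho t}\xi(t)^2dt<\infty$. We put $\Delta_r\xi(t)=\xi(t)-\xi(t-r)$.

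Agram, Bachouch, \O ksendal and Proske \cite{ABOP} describe optimal singular controls of memory mean-field equations through variational inequalities, reflected advanced backward equations and optimal stopping. Without memory, such conditions typically lead to reflection at a barrier, so that the control is a local time. We show that memory can change this conclusion, and we locate the point where it does. The results fall under three topics.

\begin{itemize}
\item \emph{Topic 1: The monotone follower with memory.}
\end{itemize}
The state is $X(t)=x+B(t)-\xi(t)$, and the \emph{cost functional} is
\[
J(\xi)=\E\int_0^\infty e^{-\rho t}f(X(t))dt+Q(\xi),\qquad
Q(\xi)=\frac12\E\int_0^\infty e^{-\rho t}\int_0^\infty j(r)(\Delta_r\xi(t))^2dr\,dt.
\]
Our standing assumptions are:
\begin{description}
\item[(A1)] $j:(0,\infty)\to[0,\infty)$ is nonincreasing and integrable at infinity, and $r^{2-\beta}j(r)\to j_0\in(0,\infty)$ as $r\to0$, where $0<|\beta|<1$.
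\item[(A2)] $f\in C^2(\R)$ and $0<m\le f''\le L$.
\end{description}
A cost $c\,\E\int e^{-\rho t}d\xi(t)$ can be absorbed in $f$. To interpret $Q$, put $\bar j(r)=\int_r^\infty j(s)ds$ and $G(r)=\int_0^\infty e^{-\rho s}\bar j(r+s)ds$, so that $j=G''-\rho G'$. Fubini's theorem gives
\begin{equation}\label{QG}
Q(\xi)=\frac12\E\iint e^{-\rho(s\vee t)}G(|t-s|)d\xi(s)d\xi(t).
\end{equation}
Thus a continuous control pays the unit price $\int_0^tG(t-s)d\xi(s)$ at time $t$: each action raises the price of later ones, and the effect fades. Examples are $G(r)=\exp(-r^\beta)$ for $\beta>0$ and $G(r)=r^\beta$ for $\beta<0$.

\begin{problem}\label{prob}
Describe the control $\xi\in\Xi$ that minimizes $J$.
\end{problem}
It exists and is unique, because $J$ is strongly convex and lower semicontinuous on a closed convex subset of $L^2(e^{-\rho t}dt\otimes\PP)$.

\begin{itemize}
\item \emph{Topic 2: The type of the optimal control.}
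\end{itemize}
Unless qualified, dimension means Hausdorff dimension.

\begin{theorem}[Type of the control]\label{T1}
Under (A1)--(A2), the solution $\xi$ of Problem \ref{prob} has the following properties almost surely.
\begin{description}
\item[(i)] If $\beta<0$, then $\xi$ is absolutely continuous.
\item[(ii)] If $\beta>0$, then $\xi$ is continuous and not identically zero, and the support of $d\xi$ has Lebesgue measure zero.
\item[(iii)] If $0<\beta<\frac12$, then $d\xi$ vanishes on every Borel set of dimension less than $1-\beta$, and its support has dimension at most $1-\eta$ for a constant $\eta>0$.
\end{description}
\end{theorem}

A Brownian local time is carried by a set of dimension $\frac12$. So in case (iii) the measure $d\xi$ has no atoms and is singular both to Lebesgue measure and to every Brownian local time.

\begin{itemize}
\item \emph{Topic 3: The exact exponent and the transition at $\beta=\frac12$.}
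\end{itemize}
Define the \emph{correlation integral}
\[
R(\e)=\E\int e^{-\rho t}\Delta_\e\xi(t)\,d\xi(t).
\]
The limit of $\log R(\e)/\log\e$ as $\e\to0$ is the mean correlation dimension of $d\xi$. Let $x_0$ be the minimizer of the uncontrolled cost $V_0(y)=\E\int_0^\infty e^{-\rho t}f(y+B(t))dt$; for even $f$ it is $0$. The condition $x\le x_0$ below excludes a burst of activity at time $0$.

\begin{theorem}[Exact exponent]\label{T2}
Assume (A1)--(A2), $\beta>0$ and $x\le x_0$. Put $d=\max(\frac12,1-\beta)$.
\begin{description}
\item[(i)] There are $c,C>0$ such that, for small $\e$,
\[
\begin{array}{rcll}
c\,\e^{1-\beta}&\le R(\e)\le& C\e^{1-\beta}&\text{if }\beta<\frac12,\\[2pt]
c\sqrt\e/\log(1/\e)&\le R(\e)\le& C\sqrt\e&\text{if }\beta=\frac12,\\[2pt]
c\sqrt\e&\le R(\e)\le& C\sqrt{\e\log(1/\e)}&\text{if }\beta>\frac12.
\end{array}
\]
\item[(ii)] Almost surely, $d\xi$ vanishes on every Borel set of dimension less than $d$, and $\xi\in H^s_{loc}(\R)$ for all $s<(1+d)/2$.
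\item[(iii)] If $\beta\ne\frac12$, then $\xi\notin H_{loc}^{(1+d)/2}(\R)$ with positive probability. If $\beta>\frac12$, then $d\xi$ charges a set of dimension $\frac12$ with positive probability. Both probabilities are $1$ if $j$ has bounded support.
\end{description}
\end{theorem}

Thus the exponents of Brownian local time persist for memory smoother than $G(0)-\sqrt r$, and they change for rougher memory. We do not treat $\beta=0$, and we do not determine the exact Hausdorff dimension of the support.

The case $G=0$ and its link with optimal stopping go back to Bather \& Chernoff \cite{BC} and Karatzas \& Shreve \cite{KS}. Reflecting optimal controls are obtained for classes of multidimensional problems by Dianetti \& Ferrari \cite{DF}, and in a mean-field model by Amato \emph{et al} \cite{ACF}. Federico \emph{et al} \cite{FFRR} prove smooth fit in a Hilbert space when the control acts along an eigenvector of the drift. The energy \eqref{QG}, without discounting, is the cost of transient price impact. Its deterministic minimizers are studied by Gatheral \emph{et al} \cite{GSS} and Alfonsi \& Schied \cite{AS}. Stochastic versions, with and without constraints, are solved in \cite{ADP,AN} within the class of absolutely continuous controls. Lower bounds on the dimension of minimizers of deterministic interaction energies appear in Balagu\'e \emph{et al} \cite{BCLR}. We know of no earlier result exhibiting the intermediate regime or the transition above.

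\medskip\noindent In Section 2, we bound the correlation integral from above for general memory mean-field systems.

\medskip\noindent In Section 3, we derive the associated optimal stopping problem and a comparison principle.

\medskip\noindent In Section 4, we determine the order of the correlation integral.

\medskip\noindent In Section 5, we prove that the control is singular.

\medskip\noindent In Section 6, we pass from expectations to paths.

\section{A delay estimate for memory mean-field systems}

\subsection{Spaces}
For measurable processes put $\langle\varphi,\chi\rangle=\E\int_0^\infty e^{-\rho t}\varphi(t)\chi(t)dt$ and $\|\varphi\|^2=\langle\varphi,\varphi\rangle$. The letters $c,C$ denote positive constants independent of $\e$, and $B^*(t)=\max_{[0,t]}|B|$. With
\[
k(s,t)=e^{-\rho(s\vee t)}j(|t-s|),
\]
a process $\varphi$ that vanishes at negative times satisfies
\[
Q(\varphi)=\frac12\int_0^\infty j(r)\|\Delta_r\varphi\|^2dr=\frac14\E\iint_{\R^2}k(s,t)(\varphi(t)-\varphi(s))^2ds\,dt.
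\]
For $\xi\in\Xi$ let $Z_\e(T)=\int_{[0,T]}e^{-\rho t}\Delta_\e\xi(t)d\xi(t)$, so that $R(\e)=\E Z_\e(\infty)$. Writing $(\Delta_r\xi)^2$ as a double integral against $d\xi\,d\xi$, we get
\begin{equation}\label{RZ}
\|\Delta_\e\xi\|^2\le2\e R(\e),\qquad
\e Z_\e(T)\le e^{\rho\e}\int_0^{T+\e}e^{-\rho t}(\Delta_r\xi(t))^2dt\quad(r\ge2\e).
\end{equation}
If $\Gamma\ge0$ is a nondecreasing process, then $\Gamma\Delta_\e\xi\le\Delta_\e(\Gamma\xi)$ and $e^{-\rho t}\Gamma(t)\le\rho\int_t^\infty e^{-\rho s}\Gamma(s)ds$. Hence
\begin{equation}\label{Gam}
\langle\Gamma,\Delta_\e\xi\rangle\le\rho\e\langle\Gamma,\xi\rangle,\qquad
\E\int e^{-\rho t}\Gamma(t)d\xi(t)\le\rho\langle\Gamma,\xi\rangle.
\end{equation}

\begin{lemma}\label{frost}
Let $\xi\in\Xi$ and $0<d<1$, and suppose $R(\e)=O(\e^a)$ for every $a<d$. Then almost surely $\xi$ is continuous, $d\xi$ vanishes on Borel sets of dimension less than $d$, and $\xi\in H^s_{loc}$ for $s<(1+d)/2$.
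\end{lemma}
\dproof The expected discounted sum of the squared jumps is at most $R(\e)$, so it is zero. Summing over dyadic scales gives $\E\iint_{0<t-s<1}e^{-\rho t}(t-s)^{-a}d\xi(s)d\xi(t)<\infty$ for $a<d$. A set carrying a nonzero measure of finite $a$-energy has dimension at least $a$ (Frostman's energy criterion, \cite[Chapter 4]{MP}). Finally, $\int_0^1r^{-1-2s}\|\Delta_r\xi\|^2dr<\infty$ by \eqref{RZ}.\fproof

\subsection{The estimate}
We compare an optimal control with its own delay. This is a variational form of Nirenberg's translation method, as in Savar\'e \cite{Sa}.

\begin{theorem}[Delay estimate]\label{delay}
Assume (A1) and let $J_0:\Xi\to\R$ be any functional. Suppose that $\xi$ minimizes $J_0+Q$ over $\Xi$ and that
\begin{equation}\label{K}
J_0(\xi-\tfrac12\Delta_\e\xi)\le J_0(\xi)+K\e,\qquad 0<\e\le1.
\end{equation}
Then $\|\Delta_\e\xi\|^2\le C(K+\|\xi\|^2)\e^{2-\max(\beta,0)}$, where $C$ depends only on $j$. In particular, $\xi$ is absolutely continuous if $\beta<0$. If $\beta>0$, then $R(\e)=O(\e^{1-\beta})$ and Lemma \ref{frost} applies with $d=1-\beta$.
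\end{theorem}
\dproof Put $w=\Delta_\e\xi$. The delayed control $\xi-w=\xi(\cdot-\e)$ is in $\Xi$, and $Q(\xi-w)=e^{-\rho\e}Q(\xi)<\infty$. By the parallelogram identity, $Q(\xi-\frac12w)\le Q(\xi)-\frac14Q(w)$. Optimality and \eqref{K} give $Q(w)\le4K\e$.

Delays are contractions, so $\|\Delta_\e w\|\le\|\Delta_rw\|+\|\Delta_{\e-r}w\|$ for $0<r<\e$. Therefore, for $\e$ below some $\e_0$ depending on $j$,
\[
\|\Delta_\e^2\xi\|^2\le\frac4\e\int_0^\e\|\Delta_rw\|^2dr\le\frac{8Q(w)}{\e j(\e)}\le CK\e^{2-\beta}.
\]
Since $2\Delta_\e=\Delta_{2\e}+\Delta_\e^2$,
\[
\frac{\|\Delta_\e\xi\|}{\e}\le\frac{\|\Delta_{2\e}\xi\|}{2\e}+C\sqrt K\,\e^{-\beta/2}.
\]
We iterate until the step exceeds $\e_0$, as in Marchaud's inequality, and then use $\|\Delta_r\xi\|\le2\|\xi\|$. This gives the bound. For $\beta<0$ the difference quotients are bounded in norm, and a weak limit of them is a density of $d\xi$. For $\beta>0$ we apply \eqref{RZ}.\fproof

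\begin{example}[Memory mean-field systems]\rm
In the notation of \cite{ABOP}, let $M(t)$ be the law of $X(t)$, and let $X_t,M_t$ be the memory segments of length $\delta$. Given a bounded initial segment, consider
\begin{align*}
dX(t)&=b(t,X(t),X_t,M(t),M_t)dt+dB(t)-d\xi(t),\\
J_0(\xi)&=\E\int_0^TF(t,X(t),X_t,M(t),M_t)dt.
\end{align*}
Let $b$ and $F$ be Lipschitz and of linear growth, uniformly in $t$. Here laws are compared in the Wasserstein distance $W_1$, and segments in $L^1(\nu)$ for a finite measure $\nu$ on $[0,\delta]$. Let $a(t)$ be the mean distance at time $t$ between the states controlled by $\xi$ and by $\xi-\frac12\Delta_\e\xi$. Then $a(t)\le\E\Delta_\e\xi(t)+C\int_0^ta(s)ds$, and Gronwall's lemma gives $\int_0^Ta(t)dt\le C\e\,\E\xi(T)$. So \eqref{K} holds, and Theorem \ref{delay} applies to every optimal control. No convexity is needed.
\end{example}

\begin{example}[The follower]\label{exf}\rm
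In Problem \ref{prob}, we have $J_0(\xi-\frac12\Delta_\e\xi)-J_0(\xi)\le\langle\Gamma,\Delta_\e\xi\rangle$ with $\Gamma=C(1+|x|+B^*+\xi)$. Also $J_0(\xi)\le J_0(0)$ implies $\|\xi\|\le C(1+|x|)$. By \eqref{Gam}, condition \eqref{K} holds with $K=C(1+x^2)$. This proves Theorem \ref{T1}(i), the continuity in (ii), and the first half of (iii).
\end{example}

\section{The advanced BSDE and optimal stopping}

\emph{From now on $0<\beta<1$}, so that $G$ is continuous and bounded.

\begin{definition}\rm
A \emph{state} is a pair $S=(y,\pi)$, where $y\in\R$ and the history $\pi:(-\infty,0)\to\R$ is bounded, nondecreasing and right-continuous. We write $\pi(0)$ for $\pi(0^-)$, and $S'\ge S$ if $y'\ge y$ and $\pi'\ge\pi$. The problem started from $S$ is to minimize the expression defining $J$, with $X=Y-\xi$ and $Y=y+B$. The controls are the adapted, nondecreasing, right-continuous $\xi$ with $\|\xi\|<\infty$ that equal $\pi$ at negative times.
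\end{definition}

Problem \ref{prob} corresponds to $S=(x,0)$. Adding a constant to both $y$ and $\pi$ adds it to the optimal control.

Suppose $\pi(0)=0$. Up to a constant, the history adds to the cost the term $\E\int_{[0,\infty)}e^{-\rho t}P(t)d\xi(t)$, where $P(t)=\int G(t-s)d\pi(s)$ is nonnegative and nonincreasing. This term decreases under a delay, so the argument of Example \ref{exf} still applies. Thus, from any state, the optimal control is continuous on $[0,\infty)$ with $\xi(0)=\pi(0)$, and
\begin{equation}\label{cond}
\E\iint_{0\le s\le t<s+\e}e^{-\rho t}d\xi(s)d\xi(t)\le C(1+X(0)^2)\e^{1-\beta},\qquad\e\le1,
\end{equation}
with $C$ independent of the state.

For a control $\xi$ and $t\ge0$ define
\begin{align*}
g(t)&=e^{\rho t}\int_\R k(s,t)(\xi(t)-\xi(s))ds-f'(X(t)),\\
U(t)&=\E\Big[\int_t^\infty e^{-\rho(s-t)}g(s)ds\,\Big|\,\F_t\Big].
\end{align*}
Fubini's theorem, used as in \eqref{QG}, and the bound $G\le G(0)$ show that $\langle|g|,\varphi\rangle<\infty$ for all $\varphi\in\Xi$, with all integrals absolutely convergent. The \emph{marginal cost} $U$ has a continuous version and solves the backward equation
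\[
dU(t)=\big(\rho U(t)-\E[g(t)|\F_t]\big)dt+q(t)dB(t)
\]
for some $q$. Its driver depends on both past and future values of $\xi$.

The next result is the counterpart of the variational inequalities and the stopping problem in \cite[Sections 5--6]{ABOP}. For first order conditions of this type see also Bank \& Riedel \cite{BR}.

\begin{proposition}\label{foc}
If $\varphi$ is a difference of two elements of $\Xi$, then
\begin{equation}\label{ibp}
\langle g,\varphi\rangle=\E\int_{[0,\infty)}e^{-\rho t}U(t)d\varphi(t).
\end{equation}
The control $\xi$ is optimal if and only if $U\ge0$ and $U\,d\xi=0$ on $[0,\infty)$. In that case
\begin{equation}\label{stop}
U(0)=\max_\tau\E\int_0^\tau e^{-\rho t}g(t)dt,
\end{equation}
where $\tau\le\infty$ runs over stopping times, and the first zero of $U$ is a maximizer.
\end{proposition}
\dproof Formula \eqref{ibp} follows from Fubini's theorem and optional projection. By the symmetry of $k$, its left side is the derivative of the convex functional $J$ at $\xi$ in the direction $\varphi$. This gives sufficiency. For necessity, take $\varphi=\mathbf 1_{[\tau,\infty)}$ for stopping times $\tau$, and then $\varphi=-(\xi-\pi(0))\mathbf 1_{[0,\infty)}$. Finally, $U(0)=\E\int_0^\tau e^{-\rho t}g(t)dt+\E[e^{-\rho\tau}U(\tau);\tau<\infty]$, which gives \eqref{stop}.\fproof

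From here on $\xi$ is optimal. We put
\[
u(S)=U(0),\qquad S(t)=\big(Y(t),\xi(t+\cdot)|_{(-\infty,0)}\big),\qquad D(t)=\inf\{r\ge0:U(t+r)=0\}.
\]
The conditions of Proposition \ref{foc} are preserved by conditioning and shifting time. Uniqueness therefore gives the \emph{restart property}: for a finite stopping time $\tau$, conditionally on $\F_\tau$, the pair $(\xi,U)(\tau+\cdot)$ is the optimal pair for $S(\tau)$, driven by $B(\tau+\cdot)-B(\tau)$. In particular $U(\tau)=u(S(\tau))$ a.s.

Primed quantities refer to a second state $S'$ and the same Brownian motion. Put
\[
\kappa(T)=\int_0^Te^{-\rho t}(L+2\bar j(t))dt\le C(T\wedge1)^\beta.
\]

\begin{lemma}[Comparison]\label{comp}
Let $S'\ge S$ and $h=\xi'-\xi$. Then:
\begin{description}
\item[(i)] $h\ge0$.
\item[(ii)] Almost surely, $\int_0^Te^{-\rho t}(g'(t)-g(t))dt\le\kappa(T)\sup_{[0,T)}h$ for all $T\le\infty$.
\item[(iii)] $u(S')\le u(S)+(\pi'(0)-\pi(0))\,\E\kappa(D'(0))$. In particular, $u(S')\le u(S)$ if $\pi'(0)=\pi(0)$.
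\end{description}
\end{lemma}
\dproof (i) This is the lattice argument of Topkis \cite{To}. Replace $(\xi',\xi)$ by $(\xi'\vee\xi,\xi'\wedge\xi)$, which are admissible for $S'$ and $S$. The sum of the two running costs does not increase, since $f$ is convex and $Y'\ge Y$. Nor does the sum of the two squared increments over any time interval. By uniqueness, $\xi'\vee\xi=\xi'$.

(ii) We have $f'(X)-f'(X')\le Lh$. In $\int_0^T\int_\R k(s,t)(h(t)-h(s))ds\,dt$ the part with $s\in[0,T]$ vanishes by antisymmetry. In the rest we drop $-h(s)\le0$. The integrals of $k$ over $\{s<0<t<T\}$ and over $\{0<t<T<s\}$ are each at most $\int_0^Te^{-\rho t}\bar j(t)dt$.

(iii) Use $\tau=D'(0)$ in \eqref{stop} for both states. On $[0,\tau)$ we have $\xi'=\pi'(0)$, so $h\le\pi'(0)-\pi(0)$ there. Now apply (ii).\fproof

For $s\le a$ let $\sigma(s,a)=\inf\{r>0:B(a+r)>\max_{[s,a]}B\}$. The variable $\max_{[s,a]}B-B(a)$ has the law of $|B(a-s)|$, so the reflection principle gives
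\begin{equation}\label{tail}
\PP(\sigma(s,a)>r)\le\sqrt{(a-s)/r}.
\end{equation}
Integrating against $d\kappa(r)$, we obtain for $a-s\le2\e\le1$
\begin{equation}\label{Lam}
\E\kappa(\sigma(s,a))\le C\Lambda(\e),\qquad
\Lambda(\e):=\begin{cases}\e^\beta,&\beta<\frac12,\\ \sqrt\e\log(1/\e),&\beta=\frac12,\\ \sqrt\e,&\beta>\frac12.\end{cases}
\end{equation}
This is where the threshold $\frac12$ enters.

\begin{lemma}\label{ladder}
Almost surely, $D(a)\le\sigma(s,a)$ whenever $s\le a$ and $U(s)=0$.
\end{lemma}
\dproof Otherwise there is $t>a$ with $Y(t)>\max_{[s,a]}Y$ and $U>0$ on $[a,t]$. Let $s_1\in[s,a)$ be the last zero of $U$ before $a$. Then $\xi$ is constant on $[s_1,t]$. For rationals $r<r'$ in $(s_1,t)$, close to $s_1$ and $t$ respectively, we have $S(r')\ge S(r)$. Hence $U(r')\le U(r)$ by Lemma \ref{comp}(iii). In the limit $U(t)\le U(s_1)=0$, a contradiction.\fproof

\begin{lemma}\label{wait}
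The optimal control does not increase while $X<x_0$. The optimal control $\xi^y$ for the state $(y,0)$ is almost surely not identically zero, and there is $a_0>0$ with
\[
\langle\xi^y,1\rangle=a_0\,e^{\sqrt{2\rho}\,(y-x_0)},\qquad y\le x_0.
\]
\end{lemma}
\dproof The memory term contributes $\iint_{r<t<s}k(r,s)(\xi(s)-\xi(r))dr\,ds\ge0$ to $\int_t^\infty e^{-\rho s}g(s)ds$. Also $X(s)\le X(t)+B(s)-B(t)$ for $s\ge t$. Hence $U(t)\ge-V_0'(X(t))$, which is positive when $X(t)<x_0$. The formula follows by restarting at the hitting time of $x_0$.

If $a_0$ were zero, then from $(x_0,0)$ we would have $U=-V_0'(Y)$, which takes negative values. So from $(x_0,0)$ the control acts within some fixed time with positive probability. As long as $\xi^y=0$, the state keeps returning to $(x_0,0)$. Hence $\xi^y\not\equiv0$ a.s.\fproof

\section{The order of the correlation integral}

\subsection{A Brownian modulus of continuity}
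Let $\osc_\e(t)=\max\{|B(s)-B(s')|:s,s'\in[0,t],\ |s-s'|\le\e\}$. We recall the standard bound $\E\osc_\e(t)^2\le C\e\log(2+t/\e)$.

\begin{proposition}\label{mod}
If $S=(x,0)$ with $x\le x_0$, then almost surely $\Delta_\e\xi(t)\le\osc_\e(t)$ for all $t,\e>0$. In particular $\xi\le2B^*$, and $R(\e)\le C\sqrt{\e\log(1/\e)}$ for small $\e$.
\end{proposition}
\dproof Fix $\e$ and an integer $p$, and put $t_n=n\e/p$ for $n\in\mathbb Z$. Restrict the problem to controls that are constant on each $[t_n,t_{n+1})$. Let $\Phi(S)$ be the value at time $0$ of the restricted optimal control from $S$. The proof of Lemma \ref{comp}(i) shows that $\Phi$ is nondecreasing, and $\Phi(y+a,\pi+a)=\Phi(y,\pi)+a$.

Moreover $\Phi(x,0)=0$. Indeed, if a control has initial value $a>0$, subtract $a$ from it on $[0,\infty)$. This does not increase $Q$. By convexity of $f$, it changes the running cost by at most $V_0(x)-V_0(x-a)<0$.

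Let $\xi_p$ be the restricted optimal control from $(x,0)$, and set $Y(t)=x$ for $t<0$. By dynamic programming for $n\ge0$, and by the preceding paragraph for $n<0$,
\[
\xi_p(t_n)=\Phi\big(Y(t_n),\xi_p(t_n+\cdot)|_{(-\infty,0)}\big),\qquad n\in\mathbb Z.
\]
Fix $t$ and put $a=\osc_\e(t)$. Suppose $t_n\le t$ and $\xi_p(t_i)\le\xi_p(t_{i-p})+a$ for all $i<n$, which is true for $n=0$. Since also $Y(t_n)\le Y(t_{n-p})+a$, the two properties of $\Phi$ give the same inequality for $i=n$. By induction, $\Delta_\e\xi_p(t)\le\osc_\e(t)$.

The control equal to $\xi(t_n)$ on $[t_n,t_{n+1})$ has cost tending to $J(\xi)$ as $p\to\infty$, by \eqref{QG} and dominated convergence. Hence $\frac m2\|\xi_p-\xi\|^2\le J(\xi_p)-J(\xi)\to0$. The bound passes to $\xi$, and by continuity it holds for all $t,\e$ simultaneously. Finally $R(\e)\le\rho\langle\osc_\e,\xi\rangle$ by \eqref{Gam}.\fproof

Together with Theorem \ref{delay} and Lemma \ref{frost}, this proves the upper bounds in Theorem \ref{T2}(i), and Theorem \ref{T2}(ii).

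\subsection{The cost of a delay}
For the lower bounds we show that a delay $\e$ costs at least $c\e$, and then bound that cost in terms of $R$.

\begin{lemma}\label{flux}
If $S=(x,0)$ with $x\le x_0$, then for small $\e$
\begin{equation}\label{fluxeq}
c\e\le\E\int e^{-\rho t}U(t+\e)d\xi(t)+C\e^\beta R(\e).
\end{equation}
\end{lemma}
\dproof Write $J_y$ for the cost from $(y,0)$ and $V(y)$ for its minimum. Put $w=\Delta_\e\xi$, and let $N$ be an independent centred Gaussian variable of variance $\e$. Under the delayed control $\xi-w$, the state at time $t+\e$ is $X(t)+B(t+\e)-B(t)$. Hence
\[
J_x(\xi-w)=\E\int_0^\e e^{-\rho t}f(Y(t))dt+e^{-\rho\e}\E J_{x+N}(\xi).
\]
Waiting until $\e$ and then acting optimally gives the same expression with $V(x+N)$ in place of $J_{x+N}(\xi)$, and this costs at least $V(x)$. By strong convexity and Lemma \ref{wait},
\[
J_x(\xi-w)-J_x(\xi)\ge c\,\E\|\xi^x-\xi^{x+N}\|^2\ge c\,\E\big[\langle\xi^x-\xi^{x+N},1\rangle^2;N<0\big]\ge c\e.
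\]
On the other hand, \eqref{ibp} and $U\,d\xi=0$ give
\[
J_x(\xi-w)-J_x(\xi)\le\E\int e^{-\rho t}U(t+\e)d\xi(t)+\tfrac L2\|w\|^2+Q(w),
\]
and $\|w\|^2\le2\e R(\e)$. Write $w=\int\mathbf 1_{[a,a+\e)}d\xi(a)$ and expand $Q(w)$ bilinearly. The pairing of $\mathbf 1_{[a,a+\e)}$ with $\mathbf 1_{[b,b+\e)}$ is nonpositive if the intervals are disjoint, because $k\ge0$. Otherwise it is at most $Ce^{-\rho(a\vee b)}\e^\beta$, by the Cauchy--Schwarz inequality and $Q(\mathbf 1_{[a,a+\e)})\le e^{-\rho a}\int_0^\e\bar j(r)dr$. Thus $Q(w)\le C\e^\beta R(\e)$.\fproof

The main step is that $U$ cannot grow away from one of its zeros unless the control is expected to act.

\begin{lemma}\label{key}
If $u(S)=0$ and $\e\le\frac12$, then $\E U(\e)\le C\Lambda(\e)\,\E[\xi(2\e)-\xi(0)]$, with $C$ independent of $S$.
\end{lemma}
\dproof We may assume $\pi(0)=0$. Put $\Theta=\Lambda(\e)\E\xi(2\e)$. Let $\tilde\pi(s)=\pi((s+\e)\wedge0)$ be the history after a time $\e$ without action, and let $v(z)=u(y+z,\tilde\pi)\ge0$. By Lemma \ref{comp}(iii), $v(z)=0$ for $z\ge0$.

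\emph{Step 1: $U$ is close to $v(B)$.} The state $(Y(\e)+\xi(\e),\tilde\pi+\xi(\e))$ dominates $S(\e)$, and the two histories agree at $0$. So Lemma \ref{comp}(iii) gives
\begin{equation}\label{k1}
v(B(\e))\le U(\e).
\end{equation}
Since $S(2\e)\ge(Y(2\e),\tilde\pi)$, the same lemma gives
\[
U(2\e)\le v(B(2\e))+\xi(2\e)\,\E[\kappa(D(2\e))|\F_{2\e}].
\]
The measure $d\xi$ is carried by the zeros of $U$. By Lemma \ref{ladder}, the last term has expectation at most $\E\int_0^{2\e}\kappa(\sigma(s,2\e))d\xi(s)$. The variable $\sigma(s,2\e)$ depends only on the increments of $B$ after $s$. So optional projection and \eqref{Lam} bound this by $C\Theta$, and
\begin{equation}\label{k2}
\E[U(2\e);B(\e)\ge0]\le\E[v(B(2\e));B(\e)\ge0]+C\Theta.
\end{equation}

\emph{Step 2: Growth persists after an upward move.} We have $\E\int_0^\e e^{-\rho t}g(t)dt=u(S)-e^{-\rho\e}\E U(\e)$, and likewise for any $S'\ge S$. Using $u(S)=0\le u(S')$ and Lemma \ref{comp}(ii), we get
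\[
\E U(\e)\le\E U'(\e)+e^{\rho\e}\kappa(\e)\E\xi'(\e).
\]
On $\{B(\e)\ge0\}$ we may take $S'=S(\e)$. Integrating over this event and using $\kappa(\e)\le C\Lambda(\e)$ gives
\begin{equation}\label{k3}
\tfrac12\E U(\e)\le\E[U(2\e);B(\e)\ge0]+C\Theta.
\end{equation}

\emph{Step 3: A Gaussian contraction.} Let $p$ be the density of $B(\e)$. For $a\ge0\ge z$ we have $p(z-a)\le p(z)e^{-a^2/(2\e)}$. Since $v$ vanishes on $[0,\infty)$,
\[
\E[v(B(2\e));B(\e)\ge0]\le\E v(B(\e))\int_0^\infty p(a)e^{-a^2/(2\e)}da=\frac1{2\sqrt2}\E v(B(\e)).
\]
With \eqref{k1}--\eqref{k3}, this gives $\big(\frac12-\frac1{2\sqrt2}\big)\E U(\e)\le C\Theta$.\fproof

\noindent{Proof of the lower bounds in Theorem \ref{T2}(i).}\quad We restart at the stopping times $\inf\{t:\xi(t)>a\}$, which are zeros of $U$ when finite. Applying Lemma \ref{key} and integrating over $a>0$, we obtain
\[
\E\int e^{-\rho t}U(t+\e)d\xi(t)\le C\Lambda(\e)\,\E\int e^{-\rho t}(\xi(t+2\e)-\xi(t))d\xi(t)\le C\Lambda(\e)R(2\e).
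\]
Since $\e^\beta\le\Lambda(\e)$ for small $\e$, inequality \eqref{fluxeq} gives $R(2\e)\ge c\e/\Lambda(\e)$.\fproof

\section{Singularity of the optimal control}

Put $\gamma=1-\beta$. The idea is the following. At a typical point of a thick zero set of $U$, a Brownian increment of size $\sqrt\e$ would change the control by only about $\e$ within time $\e$, but by $\sqrt\e$ within time $1$. The response would thus grow like $t^{1/2}$. We show that on a thick zero set it cannot grow faster than $t^{\gamma/2}$.

\subsection{A logarithmic estimate}
We test with the reciprocal of the response, as in Moser's logarithmic estimate \cite{Mo} and its nonlocal version \cite{Ka}. Let
\[
\Psi(w,z)=e^z+e^{-z}-2\ \text{ for }w\le1,\qquad\Psi(w,z)=e^z\ \text{ for }w>1.
\]
As a function of $z$, it is nonnegative, convex, and increasing on $[0,\infty)$.

We call $(S,S')$ an \emph{$\e$-pair} if $u(S)=0$, $S'\ge S$ and $y'-y\ge\sqrt\e$. For an $\e$-pair we now put $h=\xi'-\xi+\e\ge\e$.

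\begin{lemma}\label{log}
For every $\e$-pair and every $T>0$,
\[
\E\int_0^T\Big\{\int_t^\infty k(s,t)\,\Psi\Big(\frac sT,\log\frac{h(s)}{h(t)}\Big)ds+\frac{m\sqrt\e\,e^{-\rho t}}{h(t)}\Big\}dt\le\kappa(T)+\E\kappa(D'(T)).
\]
\end{lemma}
\dproof Apply \eqref{ibp} to both states with $\varphi=\mathbf 1_{[0,T)}/h$. Since $u(S)=0$ and $U\,d\xi=U'd\xi'=0$,
\[
\langle g'-g,\varphi\rangle=\frac{u(S')}{h(0)}+\E\int_0^Te^{-\rho t}\,\frac{U'd\xi+Ud\xi'}{h^2}-e^{-\rho T}\E\frac{U'(T)-U(T)}{h(T)}\ge-\E\kappa(D'(T)).
\]
The inequality uses Lemma \ref{comp}(iii) at time $T$. Next, $f'(X')-f'(X)\ge m\sqrt\e-Lh$, so
\[
-e^{-\rho t}\frac{g'(t)-g(t)}{h(t)}\ge\int_\R k(s,t)\Big(\frac{h(s)}{h(t)}-1\Big)ds+e^{-\rho t}\Big(\frac{m\sqrt\e}{h(t)}-L\Big).
\]
We integrate over $t\in[0,T]$, symmetrize the part with $s\in[0,T]$, and drop $h(s)/h(t)$ for $s<0$. The terms $-1$ for $s\notin[0,T]$ and the term $-L$ contribute at least $-\kappa(T)$.\fproof

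In the next lemma the $\e$-pair is random and independent of the Brownian motion that drives both problems. We write $\bar\E$ and $\bar\PP$ for the joint expectation and probability.

\begin{lemma}\label{nothick}
There is $\eta_0>0$ such that no family of random $\e$-pairs satisfies, along a sequence $\e\to0$, both
\begin{align}
&\bar\E h(t)\le C(t+\e)\e^{-\eta_0}\quad\text{for }0\le t\le1,\label{a}\\
&\limsup_{\e\to0}\frac1{\log(1/\e)}\int_\e^1\frac{\bar\E\kappa(D'(T))}{T^\beta}\frac{dT}T\le\eta_0.\label{b}
\end{align}
\end{lemma}
\dproof For $\theta\ge0$ put
\[
I(\theta)=\int_0^1\int_v^\infty(w-v)^{-1-\gamma}\,\Psi\big(w,\theta\log(w/v)\big)dw\,dv.
\]
Then $I(0)=1/(\beta\gamma)$. Substituting $w=\lambda v$ and integrating in $v$, we get
\[
I(\theta)=\frac1{\beta\gamma}+\frac1\beta\int_1^\infty\frac{(\lambda^\theta-1)(1-\lambda^{-\beta-\theta})}{(\lambda-1)^{1+\gamma}}d\lambda.
\]
The integrand is strictly increasing in $\theta$. For $\theta=\gamma/2$ it is the derivative of $\gamma^{-1}(\lambda^{\gamma/2}-1)^2(\lambda-1)^{-\gamma}$. So $I(\gamma/2)=2/(\beta\gamma)$, and by (A1)
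\[
\lim_{T\to0}T^{-\beta}\kappa(T)=j_0I(\gamma/2).
\]
Since $\gamma<1$, we can choose $\eta_0\in(0,\frac12)$ with $j_0I(\frac12-\eta_0)>j_0I(\gamma/2)+\eta_0$.

Suppose \eqref{a} and \eqref{b} hold, and put $\ell(t)=\bar\E\log h(t)$ for $t\in[0,1]$. Fix $\vartheta\in(0,1)$ and a compact set $\mathcal K\subset\{0<v<1,\ w>v\}$. Choose $T_1\le1$ so that, for $T\le T_1$ and $(v,w)\in\mathcal K$,
\[
Tw\le1,\qquad T^{2-\beta}k(Tv,Tw)\ge(1-\vartheta)j_0(w-v)^{-1-\gamma},\qquad T^{-\beta}\kappa(T)\le j_0I(\gamma/2)+\vartheta.
\]
Lemma \ref{log} and Jensen's inequality give
\[
(1-\vartheta)j_0\iint_{\mathcal K}\frac{\Psi(w,\ell(Tw)-\ell(Tv))}{(w-v)^{1+\gamma}}dw\,dv\le j_0I(\gamma/2)+\vartheta+\frac{\bar\E\kappa(D'(T))}{T^\beta}.
\]
We average over $T\in[\e,T_1]$ with respect to $dT/T$. By Jensen's inequality again, we may replace $\ell(Tw)-\ell(Tv)$ by its average
\[
z_\e(v,w)=\frac1{\log(T_1/\e)}\int_v^w\big(\ell(T_1\lambda)-\ell(\e\lambda)\big)\frac{d\lambda}\lambda.
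\]
By \eqref{a}, $\ell(\e\lambda)\le(1-\eta_0)\log\e+C$. Also $\ell(t)\ge\frac12\log\e-\bar\E[\sqrt\e/h(t)]$. The integral of the last expectation over $[0,1]$ is bounded, by Lemma \ref{log} with $T=1$. Hence $\liminf z_\e(v,w)\ge(\frac12-\eta_0)\log(w/v)$.

Now let $\e\to0$, using Fatou's lemma and \eqref{b}. Then let $\vartheta\to0$ and let $\mathcal K$ exhaust the domain. We get $j_0I(\frac12-\eta_0)\le j_0I(\gamma/2)+\eta_0$, a contradiction.\fproof

\subsection{The size of the stopping set}
We return to $S=(x,0)$, with $x$ arbitrary. The closed set $\mathcal Z=\{t\ge0:U(t)=0\}$ contains the support of $d\xi$. In view of Example \ref{exf} and Lemma \ref{wait}, the next result completes the proof of Theorem \ref{T1}.

\begin{theorem}
Almost surely, $\mathcal Z$ has Lebesgue measure zero. If $\beta<\frac12$, there is $\eta>0$ such that $\mathcal Z$ almost surely has dimension at most $1-\eta$.
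\end{theorem}
\dproof If $t\in\mathcal Z$ and $B(t+\e)-B(t)\ge\sqrt\e$, then $(S(t),S(t+\e))$ is an $\e$-pair. Given $\F_t$, the second condition has probability $p_0=\PP(B(1)\ge1)$. We shall select $(t,\omega)$ at random using only $\F_{t+\e}$. By the restart property, $(\xi',U')$ then has the same conditional law as $(\xi,U)(t+\e+\cdot)$. Moreover $h(r)\le\xi'(r)-\pi(0)+\e$ for $r\ge0$.

\emph{Lebesgue measure.} Suppose $\E|\mathcal Z\cap[0,T_0]|>0$. Select $(t,\omega)$ according to $dt\otimes\PP$, conditioned on $t\in\mathcal Z\cap[0,T_0]$ and $B(t+\e)-B(t)\ge\sqrt\e$. The normalizing constant does not depend on $\e$. Then $\bar\E h(r)\le\e+C(r+\e)\E\xi(T_0+2)$ for $r\le1$, which gives \eqref{a}.

Let $l_i$ be the lengths, truncated at $1$, of the components of $[0,\infty)\setminus\mathcal Z$ that begin before $T_0+2$. Thus $\sum l_i\le T_0+3$. Let $\e\le T\le1$. If $t\in\mathcal Z$ and $t+\e+T$ lies in a component, then it lies within $2T$ of the left end of that component. Hence
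\[
T^{-\beta}\,\bar\E\kappa(D'(T))\le C\,\E\sum_i(l_i\wedge T)(l_i/T)^\beta.
\]
Each summand is at most $l_i$ and tends to $0$ as $T\to0$. By dominated convergence, the limit in \eqref{b} is $0$. This contradicts Lemma \ref{nothick}.

\emph{Dimension.} Let $\beta<\frac12$ and $0<\eta\le\eta_0$. Consider the cells $[i\e,(i+1)\e]$, $0\le i\le T_0/\e$, that meet $\mathcal Z$. Let $n$ be their number, $A$ their union, and $\tau_i$ the first zero of $U$ in such a cell. It suffices to show, for some $\eta$ independent of $T_0$, that $\E n\le\e^{\eta-1}$ for all small $\e$.

Suppose this fails along a sequence. Select $(i,\omega)$ according to counting measure times $\PP$, conditioned on the cell meeting $\mathcal Z$ and on $B(\tau_i+\e)-B(\tau_i)\ge\sqrt\e$. Put $t=\tau_i$. The normalizing constant is $p_0\E n$. For $r\le1$,
\[
\sum_i\big(\xi(\tau_i+\e+r)-\xi(\tau_i)\big)\le C\,\frac{r+\e}{\e}\,\xi(T_0+3),
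\]
so \eqref{a} holds.

To check \eqref{b}, fix $\alpha\in(0,1)$ and put $p(T)=\bar\PP(D'(T)>\alpha T)$. By Lemma \ref{ladder} and \eqref{tail}, $\bar\PP(D'(T)>rT)\le C/\sqrt r$ for $T\ge\e$. Since $\beta<\frac12$,
\begin{equation}\label{pT}
T^{-\beta}\,\bar\E\kappa(D'(T))\le C\alpha^\beta+Cp(T)^{1-2\beta}.
\end{equation}
We bound the average of $p$ in the way Marcinkiewicz integrals are bounded in \cite{FS}. Let $a(s)$ be the distance from $s$ to $\mathcal Z$. If $D(\tau_i+\e+T)>\alpha T$, then the interval of length $\alpha T$ starting at $\tau_i+\e+T$ contains no zero. Every $s$ in its middle third satisfies $T\le s-\tau_i\le3T\le9a(s)/\alpha$. By Fubini's theorem,
\begin{align*}
\e\sum_i\int_\e^1\mathbf 1_{\{D(\tau_i+\e+T)>\alpha T\}}\frac{dT}T
&\le C_\alpha\int_0^{T_0+4}\frac{\e\,\#\{i:\e\le s-\tau_i\le9a(s)/\alpha\}}{a(s)}ds\\
&\le C_\alpha\int_0^{T_0+4}\mathcal M\mathbf 1_A(s)ds\le C_\alpha\,\e n\Big(1+\log\frac{T_0+4}{\e n}\Big).
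\end{align*}
Here $\mathcal M$ is the Hardy--Littlewood maximal operator. The last step uses $|A|=\e n$, $\mathcal M\mathbf 1_A\le1$ and the weak type bound $|\{\mathcal M\mathbf 1_A>\lambda\}|\le C|A|/\lambda$. The right side is concave in $n$, so
\[
\int_\e^1p(T)\frac{dT}T\le C_\alpha\big(1+\log(T_0+4)+\eta\log(1/\e)\big).
\]
By \eqref{pT} and Jensen's inequality, the upper limit in \eqref{b} is at most $C\alpha^\beta+C(C_\alpha\eta)^{1-2\beta}$, with constants independent of $T_0$. Choosing first $\alpha$ and then $\eta$ small makes this at most $\eta_0$, which contradicts Lemma \ref{nothick}.\fproof

\section{Application to the paths of the optimal control}

It remains to prove Theorem \ref{T2}(iii). Let $S=(x,0)$ with $x\le x_0$, and let $\beta\ne\frac12$. We must show that the lower bound for $R$ is not due to rare events.

\begin{proposition}\label{pz}
There are $c,T>0$ such that $\PP(Z_\e(T)\ge c\e^d)\ge c$ for all small $\e$. If $\beta>\frac12$, then with positive probability $d\xi$ charges a subset of $[0,T]$ of dimension $\frac12$.
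\end{proposition}
\dproof \emph{The case $\beta<\frac12$.} Write $Z=Z_\e$ and $W(t)=\iint_{t\le a\le b<a+\e}e^{-\rho b}d\xi(a)d\xi(b)$. By \eqref{cond} and the restart property, the optional projection of $W$ is at most $C\e^de^{-\rho t}(1+X(t)^2)$. By Proposition \ref{mod}, both $Z(\infty)$ and $X^*=\sup_te^{-\rho t}(1+X(t)^2)$ are square integrable.

We have $e^{-\rho t}(\Delta_\e\xi(t))^2\le2Z(t)$ and $e^{-\rho t}(\Delta_\e\xi(t+\e))^2\le CW(t)$. Therefore
\[
Z(\infty)-Z(t)\le W(t)+e^{-\rho t}\Delta_\e\xi(t)\,\Delta_\e\xi(t+\e)\le\tfrac12Z(t)+CW(t).
\]
Integrating against $2\,dZ(t)$ gives
\[
\E Z(\infty)^2\le\tfrac12\E Z(\infty)^2+C\e^d\,\E[X^*Z(\infty)],
\]
and so $\E Z(\infty)^2\le C\e^{2d}$. Also $\E[Z(\infty)-Z(T)]\le\E W(T-1)\le CTe^{-\rho T}\e^d$ for $T\ge1$. By Theorem \ref{T2}(i), $\E Z(T)\ge c\e^d$ for a large fixed $T$. The Paley--Zygmund inequality gives the claim.

\emph{The case $\beta>\frac12$.} Let $\mu$ be the finite measure $e^{-\rho t}d\xi(t)\,d\PP$. Let $\psi_\e$ be the optional projection of $U(\cdot+\e)$; like $U$, it is an It\^o process, hence continuous. Now $\e^\beta R(\e)=o(\e)$, so \eqref{fluxeq} gives $\int\psi_\e\,d\mu\ge c\e$. By Proposition \ref{mod},
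\[
-g(t)\le\Gamma(t):=C(1+B^*(t))+\int_0^\infty e^{-\rho r}j(r)\osc_r(t+r)dr.
\]
The process $\Gamma$ is nondecreasing, and $\|\Gamma(\cdot+1)\|<\infty$ because $\beta>\frac12$. On $\mathcal Z$ we have $\psi_\e(t)\le C\e\,\E[\Gamma(t+1)|\F_t]$. So by \eqref{Gam} the functions $\psi_\e/\e$ are dominated in $L^1(\mu)$. Hence there are $c_1,T_0>0$ such that, for small $\e$,
\[
\mu(A_\e)\ge c_1,\qquad A_\e:=\{t\in\mathcal Z\cap[0,T_0]:\psi_\e(t)\ge c_1\e\}.
\]
Apply Lemma \ref{key} at the first point of $A_\e$ in the cell $[i\e,(i+1)\e]$. It shows that the cell meets $A_\e$ with probability at most $C\e^{-1/2}\E[\xi((i+3)\e)-\xi(i\e)]$. Thus the number $n_\e$ of cells meeting $A_\e$ satisfies $\E n_\e\le C\e^{-1/2}$.

It follows that $A=\limsup_iA_{2^{-i}}$ has dimension at most $\frac12$ a.s., while $\mu(A)\ge c_1$. By Theorem \ref{T2}(ii), the dimension equals $\frac12$ whenever $d\xi$ charges $A$.

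Finally, $\xi(T_0)$ is square integrable. By the Paley--Zygmund and Markov inequalities, with probability at least $c$ the set $A_\e$ has $d\xi$-mass at least $c$ and $n_\e\le C\e^{-1/2}$. On that event the Cauchy--Schwarz inequality over the cells gives $Z_\e(T_0+1)\ge c/n_\e\ge c\sqrt\e$.\fproof

\noindent{Proof of Theorem \ref{T2}(iii).}\quad By Proposition \ref{pz}, with positive probability $Z_\e(T)\ge c\e^d$ for infinitely many $\e=2^{-i}$. On that event \eqref{RZ}, used for $2\e\le r\le4\e$, gives
\[
\int_0^1r^{-2-d}\int_0^{T+1}(\Delta_r\xi(t))^2dt\,dr=\infty.
\]
So $\xi\notin H^{(1+d)/2}_{loc}$. The statement on dimension $\frac12$ is contained in Proposition \ref{pz}.

Now suppose $j=0$ on $(\delta,\infty)$. The process $Y\ge X$ stays below $x_0$ throughout arbitrarily late intervals of length $\delta$. By Lemma \ref{wait}, $\xi$ is constant on such an interval and remains so until $X$ returns to $x_0$. Hence there are finite stopping times $\tau_i$, with $\tau_{i+1}>\tau_i+T+1$, such that $X(\tau_i)=x_0$ and $\xi$ is constant on $[\tau_i-\delta,\tau_i]$. Older history does not enter the cost. So, given $\F_{\tau_i}$, the process $\xi(\tau_i+\cdot)-\xi(\tau_i)$ on $[0,\infty)$ has the law of $\xi^{x_0}$. Each of the two properties then has a fixed positive conditional probability of occurring on $[\tau_i,\tau_i+T+1]$. Both therefore occur almost surely.\fproof

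\end{document}
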